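\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title[The shape of solvable sets of alternatives]{The shape of the continua in Euclidean space over which the social choice problem can be solved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any compact subset of $\R^n$ can be defined by a smooth equality constraint, but the theorem of Chichilnisky and Heal on the social choice problem only covers CW complexes. We obtain a counterpart for arbitrary compact connected sets $X\subseteq\R^n$. If $X$ carries a continuous, anonymous and unanimous aggregation rule for every number of agents, then it has the shape of a point or of a product of at most $n-2$ universal solenoids, and all these shapes occur. If such an $X$ is path connected, it can be contracted to a point inside each of its neighbourhoods.

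The main step needs a rule for only one number $k\geq 2$ of agents: the rational \v{C}ech cohomology of $X$ is then the exterior algebra on its first cohomology group.
\end{abstract}

\maketitle

\section{Introduction}

Several agents have to agree on one element of a \emph{set of alternatives} $X$. The \emph{social choice problem} asks for a rule, fixed in advance, that turns any list of favourite alternatives into a collective one. In the topological model the rule must be continuous, ignore the names of the agents and respect their choice when they all agree. Topologists call such a rule a \emph{mean}. We say that the problem has a solution over $X$ if there is a rule for every number of agents. For polyhedra the matter is settled by the work of Aumann \cite{aumann}, Eckmann \cite{eckmann}, Eckmann, Ganea and Hilton \cite{egh}, Chichilnisky and Heal \cite{ch} and Weinberger \cite{weinberger}:

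\smallskip
{\it Theorem.} The social choice problem over a connected finite CW complex has a solution if and only if the complex is contractible.
\smallskip

Crespo and S\'anchez-Gabites \cite{csg} observed that this theorem does not cover the sets
\begin{equation}\label{eq:X}
X=\{x\in\R^n : g_1(x)=c_1,\ \ldots,\ g_m(x)=c_m\}
\end{equation}
defined by smooth equality constraints. For bounded sets, and under some regularity assumptions, they proved that a solution can exist only if the last constraint is set at an optimal level, and that generically this is enough because $X$ is then finite. This leaves open what replaces contractibility when the constraints are degenerate. Every closed set is the zero set of a smooth function, so the question concerns all compact subsets of $\R^n$. The earlier results closest to it are the following:
\begin{itemize}
\item Contractibility is no longer necessary. The \emph{universal solenoid} $\Sigma$, the compact group dual to $\Q$, embeds in $\R^3$, and averaging makes sense in it (see Keesling \cite{keesling} for means on compact abelian groups).
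\item Sigmon \cite{sigmon} showed that a rule for $k$ agents on a compact connected space makes its reduced cohomology groups uniquely divisible by $k$. This forces finitely generated groups to be finite, but it allows groups such as $\Q$.
\item Much more is known for planar sets and for certain curves \cite{baconplane,kt,sobolewski,iv}. The survey \cite{charatonik} discusses the problem of deciding which continua admit a mean.
\end{itemize}

We shall prove that solenoids are the only new phenomenon. The appropriate language is Borsuk's \emph{shape}, which compares compact sets through the homotopy types of their neighbourhoods and agrees with homotopy type for polyhedra.

\smallskip
{\bf Theorem A.} If the social choice problem over a compact connected set $X\subseteq\R^n$ has a solution, then $X$ has the shape of a point or of $\Sigma^r$ with $1\leq r\leq n-2$. Each of these possibilities occurs.
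\smallskip

Solenoids are not path connected, and excluding them we recover the conclusion of Chichilnisky and Heal up to shape, with no assumption on the constraints:

\smallskip
{\bf Theorem B.} If the social choice problem over a compact path connected set $X\subseteq\R^n$ has a solution, then $X$ is contractible in each of its neighbourhoods.
\smallskip

In terms of \eqref{eq:X}, such a set can be deformed to a single alternative while violating the constraints by as little as one wishes.

An example shows where the difficulty lies. The double suspension of $\Sigma$ is compact, path connected and three-dimensional. Its only nonzero reduced cohomology group is $\Q$, in degree three. It therefore satisfies Sigmon's condition for every $k$, and also Hopf's condition that the rational cohomology be an exterior algebra on generators of odd degree. Moreover its noncompact relative, the rational $3$--sphere, does admit rules for all $k$ (Remark \ref{rem:unbounded}). Nevertheless we shall see that the double suspension of $\Sigma$ admits no rule for any $k\geq2$. The obstruction is found in the neighbourhoods of the diagonal of $X\times X$.

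Section \ref{sec:statements} contains the precise statements. Section \ref{sec:cohomology} proves the cohomological theorem on which everything rests, and Section \ref{sec:shape} deduces Theorems A and B from it. Each of these two sections begins with an outline. Two elementary lemmas are proved in Appendix A, and the combinatorial part of the argument is in Appendix B.

\section{Formal statement of results}\label{sec:statements}

\subsection{The model and some conventions}
A \emph{social choice function} (SCF) for $k$ agents over $X$ is a continuous map $F:X^k\to X$ such that
\begin{itemize}
\item[(A)] $F$ is invariant under permutations of its arguments,
\item[(U)] $F(x,\ldots,x)=x$ for all $x\in X$.
\end{itemize}
If $C$ is a component of $X$, then $F(C^k)$ is connected and contains $C$, so $F$ restricts to an SCF over $C$. We therefore state our results for a \emph{continuum}, that is, a nonempty compact connected set. For a general compact set they apply to each component.

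Cohomology is always \v{C}ech cohomology. Thus $H^*(X)$ is the direct limit of the groups $H^*(N)$ as $N$ runs over the compact connected polyhedral neighbourhoods of the continuum $X$ in $\R^n$. In the proofs, \emph{neighbourhood of $X$} means one of these. For shape theory we refer to \cite{ms}. Recall that $X$ has the shape of a point exactly when it is contractible in each of its neighbourhoods.

\subsection{Our results}
The main theorem concerns a single number of agents.

\begin{theorem}\label{teo:cohomology}
Let $X\subseteq\R^n$ be a continuum that admits an SCF for some number $k\geq2$ of agents. Then the cup product gives an isomorphism
\[\Lambda^*H^1(X;\Q)\longrightarrow H^*(X;\Q).\]
\end{theorem}

The formal version of Theorem A is the following, where $\Sigma^0$ is a point.

\begin{theorem}\label{teo:shape}
Let $X\subseteq\R^n$ be a continuum that admits an SCF for every number of agents, and let $r=\dim H^1(X;\Q)$. Then $X$ has the shape of $\Sigma^r$, and either $r=0$ or $1\leq r\leq n-2$. Conversely, for each such $r$ there is a copy of $\Sigma^r$ in $\R^n$, defined by one smooth equality constraint, that admits an SCF for every number of agents.
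\end{theorem}

\begin{corollary}\label{cor:path}
Let $X\subseteq\R^n$ be a path connected continuum (for instance, a locally connected one). If $X$ admits an SCF for some $k\geq2$, then $H^j(X;\Q)=0$ for all $j\geq1$. If it admits one for every $k$, then $X$ is contractible in each of its neighbourhoods.
\end{corollary}

\begin{remark}\label{rem:unbounded}
Compactness cannot be omitted. The infinite mapping telescope of maps $S^3\to S^3$ of degrees $2,3,4,\ldots$ embeds as a closed polyhedron in $\R^9$. It is an Eilenberg--MacLane space $K(\Q,3)$, and so it admits an SCF for every $k$ \cite{weinberger}. Notice also that Theorem \ref{teo:shape} classifies shapes and not individual sets. The closed $\sin(1/x)$ curve has the shape of a point and admits no SCF for two agents \cite{bacon}.
\end{remark}

\section{Cohomology is generated in degree one (proof of Theorem \ref{teo:cohomology})}\label{sec:cohomology}

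Fix a continuum $X\subseteq\R^n$, an SCF $F$ for $k\geq2$ agents, a base point $o\in X$ and a prime $p$ dividing $k$. Extend $F$ by (U) to the diagonal of $(\R^n)^k$, then to a map $(\R^n)^k\to\R^n$ by Tietze's theorem, and average over the permutations of the arguments. The result, still denoted by $F$, extends the original map and satisfies (A) and (U); compare \cite[Lemma 8]{csg}.

Put $T(x)=F(x,o,\ldots,o)$. For $s=k^j$ let $F_s$ be the map of $s$ variables obtained by iterating $F$: thus $F_k=F$, and $F_{ks}$ applies $F$ to the values of $F_s$ on $k$ consecutive blocks of arguments. The map $F_s$ satisfies (U). It may fail to satisfy (A), but
\[F_s(o,\ldots,o,x,o,\ldots,o)=T^j(x)=:T_s(x)\]
for every position of $x$. We fix a power $\ell$ of $k$ with $\ell>2n$ and write $\tau=T_\ell$. All these maps act on tuples of points coordinate by coordinate.

We shall need two lemmas, proved in Appendix A. The first collects arguments that go back to Hopf, Aumann, Eckmann and Sigmon.

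\begin{lemma}\label{lem:classical}
\begin{itemize}
\item[(a)] $H^t(X^s;\Z/p^\nu)=0$ for all $t,s,\nu\geq1$.
\item[(b)] The map $\Lambda^*H^1(X;\Q)\to H^*(X;\Q)$ is injective. In particular $\dim H^1(X;\Q)\leq n$.
\item[(c)] Let $N,N'$ be neighbourhoods of $X$ with $F_\ell((N')^\ell)\subseteq N$. Then the image of $\pi_1(N')$ in $\pi_1(N)$ is abelian, and for $g_1,\ldots,g_\ell\in\pi_j(N')$ one has $\ell\cdot F_\ell(g_1,\ldots,g_\ell)=g_1+\cdots+g_\ell$ in $\pi_j(N)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:loops}
Let $N$ be a neighbourhood of $X$. For every sufficiently small neighbourhood $N'$ there are pointed maps $h_2,\ldots,h_\ell:N'\to N'$, each of which factors through the circle, such that
\[\rho=F_\ell(\mathrm{id},h_2,\ldots,h_\ell)\]
maps $N'$ into $N$ and $\rho_*\pi_1(N')$ is a finite subgroup of $\pi_1(N)$.
\end{lemma}

\subsection{Outline of the argument}
Suppose that an integral class $\alpha$ of degree $q\geq2$ is not, rationally, a sum of products of classes of degree one, and that $q$ is minimal. If $q$ is even, Hopf's argument shows that no power of $\alpha$ vanishes, which is absurd. The real case is that of odd $q$.

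By Lemma \ref{lem:classical}(a), $\alpha$ vanishes on $X$ modulo every $p^\nu$. Comparing this vanishing at two nearby points produces a class $\gamma$ of \emph{even} degree $q-1$, with coefficients $\Z/p^\nu$, near the diagonal of $X\times X$. Hopf's argument applies to $\gamma$ and shows that it is divisible by a high power of $p$.

We want to transfer this divisibility back to $\alpha$ on a space that does not depend on $\nu$. For this we use a space $Z$ made of small simplices with vertices in $X$. The class $\gamma$ accounts for the edges of $Z$. The higher simplices do not contribute, because $T$ multiplies $\alpha$ by $k^{-1}$ while its eigenvalues on their contribution are $k^{-2},k^{-3},\ldots$ It follows that $\alpha$ vanishes on every integral cycle of $Z$.

The eigenvalue computation is valid only if each space of simplices is \emph{connected}, so we must discard all its components but one. When $X$ is not locally connected this might discard $\alpha$ as well. Proposition \ref{prop:straight} shows that it does not, and this gives the contradiction.

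\subsection{A space of small simplices}
For $\epsilon>0$ let
\[U_j^\epsilon=\{(x_0,\ldots,x_j)\in X^{j+1}: |x_a-x_b|\leq\epsilon \text{ for all } a,b\},\]
and let $W_j^\epsilon$ be the component of $U_j^\epsilon$ that contains the constant tuples. Its base point $(o,\ldots,o)$ is also written $o$. Deleting and repeating coordinates make $W_\bullet^\epsilon$ a simplicial space, with $W_0^\epsilon=X$. By uniform continuity and connectedness, for every $\epsilon$ there is $\epsilon'$ such that $F$ maps $(W_j^{\epsilon'})^k$ into $W_j^\epsilon$ for all $j$.

For $j\geq2$ and $x=(x_0,\ldots,x_j)$ put
\[g(x)=(x_0,x_1,\ldots,x_1),\quad g'(x)=(x_1,x_1,x_2,\ldots,x_j),\quad g''(x)=(x_1,\ldots,x_1).\]
Each of these three maps factors through a degeneracy map, and (A) gives
\begin{equation}\label{eq:exchange}
F(x,g''(x),o,\ldots,o)=F(g(x),g'(x),o,\ldots,o).
\end{equation}

Fix $q\geq2$. Let $Z^\epsilon$ be the compact space obtained by gluing the products $W_j^\epsilon\times\Delta^j$, $0\leq j\leq q+1$, along the face maps only. Denote by $Z_j^\epsilon$ the part formed by the simplices of dimension at most $j$. The map $T$ acts on these spaces, at the cost of changing $\epsilon$. The map
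\[b:Z^\epsilon\to\R^n,\qquad b(x_0,\ldots,x_j;t_0,\ldots,t_j)=\textstyle\sum_i t_ix_i\]
takes values within distance $\epsilon$ of $X$.

\begin{proposition}\label{prop:straight}
There is an integer $e=e(n,k,q)$ with the following property. For every $\epsilon>0$ and every neighbourhood $N$ of $X$ there is a neighbourhood $N'$ such that, if $P$ is a simply connected finite polyhedron of dimension at most $q$ and $z:P\to N'$ is continuous, then $T^e\circ z$ is homotopic in $N$ to $b\circ\zeta$ for some $\zeta:P\to Z^\epsilon$.
\end{proposition}

Its proof occupies Appendix B and does not use cohomology.

\subsection{The action of $T$ on cohomology}
We need statements that are uniform in $\nu$. For a family of compact spaces $Y=(Y^\epsilon)$ that shrinks as $\epsilon\to0$, such as $W_j$ or $Z$, define
\[h^t(Y)=\varinjlim_{\epsilon\to0}\ \prod_{\nu\geq1}H^t(Y^\epsilon;\Z/p^\nu).\]
An identity holds in $h^t(Y)$ when there is one $\epsilon$ at which it holds for every $\nu$. These groups are modules over $\prod_\nu\Z/p^\nu$, they have cup products, and $F$ and $T$ induce homomorphisms between them. Products and direct limits are exact, so the usual exact sequences are available.

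Call a class on a product $Y_1\times\cdots\times Y_s$ of pointed spaces \emph{reduced} if it vanishes whenever one coordinate is set equal to the base point. These $s$ operations are commuting idempotents. Hence every class is uniquely a sum, over the subsets $S\subseteq\{1,\ldots,s\}$, of pullbacks of reduced classes on $\prod_{i\in S}Y_i$, which we call its \emph{$S$--components}. If the $Y_i$ are continua, reduced classes of degree less than $s$ vanish by the K\"unneth formula. All this passes to $h^*$. Set
\[\Theta=\prod_{w=2}^q\,(k^wT^*-1).\]

\begin{lemma}\label{lem:weights}
Let $j\geq2$ and $1\leq t\leq q$. Suppose that $u\in h^t(W_j)$ is \emph{normalized}, that is, its pullback under every degeneracy map is zero. Then $\Theta u=0$.
\end{lemma}

\begin{proof}
Let $J^w\subseteq h^t(W_j)$ consist of the classes $\Delta^*v$, where $v\in h^t((W_j)^w)$ is reduced and $\Delta$ is the diagonal map. Then $J^1\supseteq J^2\supseteq\cdots$, and $J^{q+1}=0$ because the $W_j^\epsilon$ are connected.

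Take a reduced $v$ on $(W_j)^w$ and pull it back to $(W_j)^{kw}$ by $F\times\cdots\times F$. The $S$--component of the result is zero unless $S$ meets each of the $w$ blocks of $k$ variables. There are $k^w$ sets $S$ that meet each block exactly once, and for each of them the component is $(T\times\cdots\times T)^*v$. All the remaining sets have more than $w$ elements. Restricting to the diagonal and using (U) we get $\Delta^*v\equiv k^wT^*\Delta^*v$ modulo $J^{w+1}$. Thus
\begin{equation}\label{eq:weights}
(k^wT^*-1)J^w\subseteq J^{w+1},
\end{equation}
and so $\Theta J^2=0$.

It remains to see that $u\in J^2$. Decomposing $F^*u$ into components shows that for any pointed maps $f_1,\ldots,f_k$ of $W_j$ to itself
\[F(f_1,\ldots,f_k)^*u\equiv f_1^*T^*u+\cdots+f_k^*T^*u \pmod{J^2}.\]
The class $T^*u$ is normalized, so its pullbacks under $g$, $g'$ and $g''$ are zero. Applying the last formula to both sides of \eqref{eq:exchange} gives $T^*u\in J^2$. Finally $u\equiv kT^*u$ modulo $J^2$, by \eqref{eq:weights} with $w=1$.
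\end{proof}

Let $Z'$ be the family built from the simplicial spaces $(W^\epsilon_\bullet)^\ell$ in the same way as $Z$ is built from $W^\epsilon_\bullet$.

\begin{lemma}\label{lem:Z}
\begin{itemize}
\item[(a)] $h^1(Z)=0$ and $h^1(Z')=0$.
\item[(b)] There are natural isomorphisms $h^q(Z_1)\cong h^{q-1}(W_1)$ and $h^q(Z'_1)\cong h^{q-1}((W_1)^\ell)$.
\item[(c)] If $\beta\in h^q(Z)$ vanishes on $Z_1$, then $\Theta^{q-1}\beta=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The filtration by the $Z_j$ gives a spectral sequence converging to $h^*(Z)$, with $E_1^{j,t}=h^t(W_j)$ for $0\leq j\leq q+1$ and with $d_1$ the alternating sum of the face maps (see \cite{segal}). For $j\leq q$, the group $E_2^{j,t}$ is the $j$th cohomology group of the cosimplicial group $h^t(W_\bullet)$, so its elements have normalized representatives. Connectedness of the $W_j^\epsilon$ gives $E_2^{j,0}=0$ for $1\leq j\leq q$, and Lemma \ref{lem:classical}(a) gives $E_1^{0,t}=0$ for $t\geq1$. This proves (a) for $Z$. Part (b) for $Z$ is the exact sequence of the pair $(Z_1,Z_0)$, since $h^{q-1}(X)=h^q(X)=0$. The same arguments apply to $Z'$.

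The kernel of $h^q(Z)\to h^q(Z_1)$ has a $T^*$--invariant filtration whose $q-1$ quotients are the $E_\infty^{j,q-j}$ with $2\leq j\leq q$. The last one is zero and $\Theta$ annihilates the others by Lemma \ref{lem:weights}. This proves (c).
\end{proof}

\subsection{The proof of Theorem \ref{teo:cohomology}}
By Lemma \ref{lem:classical}(b) only surjectivity is in question. Call a class \emph{decomposable} if it is a sum of products of classes of degree one. Suppose that $q\geq2$ is the least degree containing a rational class that is not decomposable. After multiplying by an integer, this class comes from some $\alpha\in H^q(X;\Z)$.

Let $s$ be $k$ or $\ell$. By the K\"unneth formula and the minimality of $q$, the class $F_s^*\alpha-\sum_i\pr_i^*T_s^*\alpha$ is rationally decomposable. So is its restriction $\alpha-sT_s^*\alpha$ to the diagonal. Replacing $\alpha$ by a positive multiple, we obtain with integer coefficients
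\begin{equation}\label{eq:primitive}
sF_s^*\alpha=\sum_{i=1}^s\pr_i^*\alpha+\text{(a decomposable class)},\qquad s=k,\ell.
\end{equation}
Extend $\alpha$ to a neighbourhood $N_0$. Then \eqref{eq:primitive} holds on $N_1^s$ for some smaller neighbourhood $N_1$ with $F_s(N_1^s)\subseteq N_0$. In particular $kT^*\alpha-\alpha$ is decomposable on $N_1$.

\smallskip
{\it Assertion 1.} For every neighbourhood $N\subseteq N_1$ there are a simply connected finite polyhedron $P$ of dimension at most $q$, a map $z:P\to N$ and a class $x\in H_q(P;\Z)$ with $\langle z^*\alpha,x\rangle\neq0$.

\begin{proof}
Take $\rho:N'\to N$ from Lemma \ref{lem:loops}, with $N'\subseteq N_1$. Since $h_i^*\alpha=0$, equation \eqref{eq:primitive} shows that $\ell\rho^*\alpha-\alpha$ is decomposable on $N'$. Hence $\rho^*\alpha$ is rationally nonzero. It remains so on the finite covering $P_0$ of $N'$ that corresponds to the kernel of $\rho_*$ on $\pi_1$. The map $P_0\to N$ is trivial on $\pi_1$, so it extends over finitely many $2$--cells that make $P_0$ simply connected. Let $P$ be the $q$--skeleton of a triangulation of the result.
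\end{proof}

{\it Assertion 2.} The degree $q$ is odd.

\begin{proof}
We have $\alpha^\ell=0$ on $N_0$ because $\ell q>n$. Take $P,z,x$ as above and pull this relation back to $P^\ell$ by $F_\ell\circ(z\times\cdots\times z)$. Since $H^1(P^\ell)=0$, equation \eqref{eq:primitive} gives $(\sum_i\pr_i^*z^*\alpha)^\ell=0$. If $q$ were even, the value of this class on $x\times\cdots\times x$ would be $\ell!\,\langle z^*\alpha,x\rangle^\ell\neq0$.
\end{proof}

Let $A\in h^q(Z)$ be given by the reductions of $b^*\alpha$ modulo the $p^\nu$. As $\epsilon\to0$ the maps $b\circ T$ and $T\circ b$ become uniformly close, and so they are homotopic in $N_0$. The same is true of $b\circ F_\ell$ and $F_\ell(b\circ\pr_1,\ldots,b\circ\pr_\ell)$ on $Z'$. Decomposable classes vanish in $h^q(Z)$ and $h^q(Z')$ by Lemma \ref{lem:Z}(a). Therefore
\begin{equation}\label{eq:A}
kT^*A=A,\qquad \ell F_\ell^*A=\sum_{i=1}^\ell\pr_i^*A.
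\end{equation}
Let $\gamma\in h^{q-1}(W_1)$ correspond to the restriction of $A$ to $Z_1$. Let $p^v$ be the largest power of $p$ dividing $\ell!$, and put
\[d_\nu=\max\{0,\lceil(\nu-v)/\ell\rceil\},\qquad \mu=(p^{\nu-d_\nu})_{\nu\geq1}\in\prod_\nu\Z/p^\nu.\]

{\it Assertion 3.} $\mu\gamma=0$.

\begin{proof}
From \eqref{eq:A} and Lemma \ref{lem:Z}(b) we get $\ell F_\ell^*\gamma=\sum_i\pr_i^*\gamma$. Also $\gamma^\ell=0$, because $W_1^\epsilon\subseteq\R^{2n}$ and $\ell(q-1)>2n$. Hence $(\sum_i\pr_i^*\gamma)^\ell=0$. Since $\gamma$ has even degree, the $\{1,\ldots,\ell\}$--component of this identity reads
\[\ell!\ \gamma\times\cdots\times\gamma=0.\]
Choose an $\epsilon$ at which $\gamma$ is represented by classes $\gamma_\nu$ that all satisfy this relation. For each $\nu$, extend $\gamma_\nu$ to a compact polyhedron $Q\supseteq W_1^\epsilon$ on which the relation still holds. For every $y\in H_{q-1}(Q;\Z/p^\nu)$ we then have $\ell!\,\langle\gamma_\nu,y\rangle^\ell=0$ in $\Z/p^\nu$, so $\langle\gamma_\nu,y\rangle$ is divisible by $p^{d_\nu}$. The ring $\Z/p^\nu$ is injective as a module over itself, so a class in $H^{q-1}(Q;\Z/p^\nu)$ is determined by these values. Thus $p^{\nu-d_\nu}\gamma_\nu=0$.
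\end{proof}

By Assertion 3, $\mu A$ vanishes on $Z_1$, and Lemma \ref{lem:Z}(c) gives $\Theta^{q-1}(\mu A)=0$. By \eqref{eq:A} we have $\Theta^{q-1}A=cA$, where $c=\prod_{w=2}^q(k^{w-1}-1)^{q-1}$ is a positive integer. So there is one $\epsilon>0$ such that
\begin{equation}\label{eq:vanish}
c\,p^{\nu-d_\nu}\,b^*\alpha=0\quad\text{in } H^q(Z^\epsilon;\Z/p^\nu)\quad\text{for every }\nu.
\end{equation}
Apply Proposition \ref{prop:straight} to this $\epsilon$ and to $N_0$. Shrink the resulting $N'$ so that $T^i(N')\subseteq N_1$ for $0\leq i\leq e$. Take $z:P\to N'$ and $x$ from Assertion 1, and let $\zeta:P\to Z^\epsilon$ be the map given by the proposition. Since $H^1(P)=0$ we have $k^e(T^ez)^*\alpha=z^*\alpha$, so the integer $a=\langle\zeta^*b^*\alpha,x\rangle$ is not zero. But \eqref{eq:vanish} says that $p^{d_\nu}$ divides $ca$ for every $\nu$, and $d_\nu\to\infty$. This contradiction proves Theorem \ref{teo:cohomology}. \qed

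\section{From cohomology to shape (proof of Theorem \ref{teo:shape})}\label{sec:shape}

\subsection{Outline of the argument}
When there is an SCF for every $k$, Theorem \ref{teo:cohomology} determines the integral cohomology of $X$, and we obtain a map $X\to\Sigma^r$ that is an isomorphism on it. Lemma \ref{lem:loops} then lets us pass to universal coverings. We use two standard theorems \cite[Chapter II, \S\S4--5]{ms}:
\begin{itemize}
\item[(H)] An inverse sequence of simply connected pointed CW complexes with trivial reduced homology pro-groups has trivial homotopy pro-groups.
\item[(W)] A map of finite-dimensional pointed metric continua that induces isomorphisms of all homotopy pro-groups is a shape equivalence.
\end{itemize}
Here an inverse sequence of groups is \emph{trivial} if each of its terms receives the zero map from some later term.

\subsection{The proof of Theorem \ref{teo:shape}}
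Lemma \ref{lem:classical}(a) now holds for every prime. So $H^j(X;\Z)$ is uniquely divisible for $j\geq1$, and by Theorem \ref{teo:cohomology}
\[H^j(X;\Z)=H^j(X;\Q)=\Lambda^j\Q^r.\]
The group of pointed maps $X\to S^1$ surjects onto $H^1(X;\Z)$. The kernel is divisible, so the surjection splits. Evaluating a splitting at the points of $X$ gives a pointed map
\[f:X\longrightarrow \mathrm{Hom}(H^1(X;\Z),S^1)=\Sigma^r\]
that is an isomorphism on $H^1$. The group $\Sigma^r$ is an inverse limit of $r$--dimensional tori, so its integral cohomology is also the exterior algebra on $H^1$. Hence $f$ is an isomorphism on integral cohomology.

\smallskip
(1) \emph{Homology.} Write the mapping cone of $f$ as an inverse limit of finite polyhedra $C_i$. It is acyclic, so by universal coefficients the direct limits of $\mathrm{Hom}(\widetilde H_j(C_i),\Z)$ and of $\mathrm{Ext}(\widetilde H_j(C_i),\Z)$ are zero. As the groups $\widetilde H_j(C_i)$ are finitely generated, their torsion-free quotients and their torsion subgroups form trivial inverse sequences. So do the groups themselves. Thus $f$ induces isomorphisms of all homology pro-groups.

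\smallskip
(2) \emph{The fundamental group.} By Lemma \ref{lem:classical}(c) the fundamental pro-group of $X$ is isomorphic to its abelianization. By (1), $f$ is an isomorphism of fundamental pro-groups. In particular, for every neighbourhood $N$ there is a smaller one $N_0$ such that $\pi_1(N_0)\to\pi_1(N)$ factors through a torsion-free group. Applying Lemma \ref{lem:loops} to $N_0$, we obtain a map $\rho:N'\to N$ that is trivial on $\pi_1$. It lifts to a map $\widetilde\rho:N'\to\widetilde N$ into the universal covering.

\smallskip
(3) \emph{Higher homotopy groups.} Keep $N$ and $N'$ as in (2) and let $j\geq1$. By (1), every sufficiently small neighbourhood $N''$ has a map to a torus such that each class in $H_j(N'')$ that dies in the torus also dies in $N'$. A map from $\widetilde{N''}$ to a torus is nullhomotopic, so the natural map $\pi:\widetilde{N''}\to N'$ is zero on $H_j$. The maps $h_i\circ\pi$ are nullhomotopic as well, so $\rho\circ\pi\simeq\tau\circ\pi$. Consequently the lift $\widetilde\tau:\widetilde{N''}\to\widetilde N$ is homotopic to $\widetilde\rho\circ\pi$, and it is zero on $H_j$.

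We can therefore choose a basis of neighbourhoods $N_1\supseteq N_2\supseteq\cdots$ such that $F_\ell(N_{i+1}^\ell)\subseteq N_i$ and $\widetilde\tau:\widetilde N_{i+1}\to\widetilde N_i$ is zero on $H_j$ for $1\leq j\leq i$. By (H), for $j\geq2$ the groups $\pi_j(N_i)$ form a trivial inverse sequence under the maps $\tau_*$. The inclusions induce $\ell\tau_*$ by Lemma \ref{lem:classical}(c), so the $j$th homotopy pro-group of $X$ is trivial. The same is true of $\Sigma^r$, and (W) shows that $f$ is a shape equivalence.

\smallskip
(4) \emph{The possible values of $r$.} If $r\geq1$ then $H^r(X;\Z)\cong\Q$. By Alexander duality $H^j(X;\Z)$ is zero for $j\geq n$ and free for $j=n-1$. Hence $r\leq n-2$.

For the converse, $r=0$ is trivial, so let $1\leq r\leq n-2$. The space $(S^1)^r\times D^2$ embeds in $\R^{r+2}$. For $1\leq i\leq r$ and $s\geq2$, embed it in itself by replacing its complex coordinates $u_i\in S^1$ and $w\in D^2$ with $u_i^s$ and $u_i/2+w/(4s)$. Compose these embeddings in a sequence in which each pair $(i,s)$ occurs infinitely often. The intersection of the nested images is the inverse limit of the tori, which is $\Sigma^r$. Like every closed set, it is the zero set of a smooth function. Multiplication by $k$ is an automorphism of the compact group $\Sigma^r$, so $(x_1+\cdots+x_k)/k$ defines an SCF for each $k$. \qed

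\subsection{The proof of Corollary \ref{cor:path}}
By Theorems \ref{teo:cohomology} and \ref{teo:shape} it suffices to show that $H^1(X;\Z)=0$. Every class $u$ in this group satisfies $u=kT^*u$ (see Appendix A). Nullhomotopic maps into $S^1$ have continuous $k$th roots, and it follows that all maps $X\to S^1$ have them. Taking roots repeatedly, we lift any given map $X\to S^1$ to the $k$--adic solenoid. This solenoid is not path connected, and its proper subcontinua are arcs or points. So the image of the lift is contractible and the given map is nullhomotopic. \qed

\section{Appendix A: proofs of Lemmas \ref{lem:classical} and \ref{lem:loops}}

\begin{proof}[Proof of Lemma \ref{lem:classical}]
(a) Suppose that $t\geq1$ is the least degree with $H^t(X;\Z/p)\neq0$. For $u$ in this group the K\"unneth formula gives $F^*u=\sum_i\pr_i^*T^*u$. Restricting to the diagonal, $u=kT^*u=0$, a contradiction. The statement follows from the K\"unneth formula and induction on $\nu$.

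(b) Let $s\geq j$ be a power of $k$. For $u$ of degree one, integral or rational, the same computation gives $u=sT_s^*u$ and $sF_s^*u=\sum_i\pr_i^*u$. Thus for $u_1,\ldots,u_j\in H^1(X;\Q)$ the $\{1,\ldots,j\}$--component of $s^jF_s^*(u_1\cdots u_j)$ is $\sum_\sigma\mathrm{sgn}(\sigma)\,u_{\sigma(1)}\times\cdots\times u_{\sigma(j)}$. Antisymmetrization is injective on $\Lambda^jH^1(X;\Q)$, so the cup product is too. The bound follows from $H^{n+1}(X;\Q)=0$.

(c) Since $\pi_j((N')^\ell)=\pi_j(N')^\ell$, the class $F_\ell(g_1,\ldots,g_\ell)$ is the sum of the $\tau_*g_i$. Any two classes $\tau_*g$ and $\tau_*g'$ commute, because they can be obtained from different factors. By (U), the image of $g$ in $\pi_j(N)$ is $\ell\tau_*g$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loops}]
Choose a neighbourhood $N_1$ such that the image $G$ of $\pi_1(N_1)$ in $\pi_1(N)$ is abelian. Let $r=\dim H^1(X;\Q)$, so that $r<\ell$. Choose $N_2\subseteq N_1$ and $u_1,\ldots,u_r\in H^1(N_2;\Z)$ that restrict to a basis of $H^1(X;\Q)$ and whose rational span contains the image of $H^1(N_1;\Q)$. A loop in $N_2$ on which $u=(u_1,\ldots,u_r)$ vanishes has finite order in $H_1(N_1)$, and hence in $G$.

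Let $F_\ell((N')^\ell)\subseteq N_2$. Choose loops $\omega_1,\ldots,\omega_r:S^1\to N'$ such that the $u(\omega_i)$ form a basis of the lattice $u(\pi_1(N'))\subseteq\Z^r$. There are pointed maps $f_i:N'\to S^1$ such that
\[u(\omega)+\sum_i\deg(f_i\circ\omega)\,u(\omega_i)=0\quad\text{for every loop $\omega$ in $N'$}.\]
Put $h_{i+1}=\omega_i\circ f_i$ for $1\leq i\leq r$, and let the remaining $h_i$ be constant. By Lemma \ref{lem:classical}(c), $\ell\,u(\rho\circ\omega)$ is the left hand side of the last equation. So $\rho_*\pi_1(N')$ lies in the torsion subgroup of the finitely generated abelian group $G$.
\end{proof}

\section{Appendix B: proof of Proposition \ref{prop:straight}}

It helps to keep a solenoid in mind. A pair of nearby points determines a small jump between local leaves, and the pair lies in $W_1^\epsilon$ when the jump is zero. Given a fine triangulation of $P$ with vertices in the solenoid, we can cancel all the jumps by averaging with a second map that makes the opposite jumps while staying in a small ball. We carry this out for an arbitrary $X$. First we define sums of boundedly many jumps, by an interchange argument of Eckmann--Hilton type. Then we use finite dimension to show that arbitrarily long sequences of small jumps can be performed inside a small ball. Bounding a group by mapping products of paths into it is an idea familiar from Gleason and Palais \cite{gp}.

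\subsection{Adding small pairs}
A \emph{pair} is an element $a=(x,y)$ of $X\times X$, and its \emph{length} is $|x-y|$. We write $o$ for $(o,o)$. Let $\Z[X]$ be the free abelian group with basis $\{[x]:x\in X\}$ and put $\partial a=[y]-[x]$. Fix the constants
\[M=10\cdot3^n,\qquad I=2n+5,\qquad L=(I+1)M,\]
and a power $K$ of $k$ with $K\geq3L$. Given $\delta>0$, let $D_s\subseteq\Z[X]$ be the set of sums of at most $s$ elements $\partial a$ with $a$ of length at most $\delta$.

Fix $\epsilon_1>0$ and let $\Pi$ be the space of components of $U_1^{\epsilon_1}$. It is compact, metrizable and totally disconnected, so its topology is given by an ultrametric $d$.

\begin{lemma}\label{lem:Phi}
For all sufficiently small $\delta$ there is a well defined map $\Phi:D_L\to\Pi$ such that, for pairs $a_i$ of length at most $\delta$,
\[\Phi(\partial a_1+\cdots+\partial a_L)=\text{the component of } T^2F_K(a_1,\ldots,a_L,o,\ldots,o).\]
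\end{lemma}

\begin{proof}
Write $a\sim a'$ when $a$ and $a'$ lie in a connected set of pairs whose lengths tend to zero with $\delta$, uniformly in the data. All constant pairs are equivalent because $X$ is connected. By uniform continuity $F$ respects $\sim$; we use this only a bounded number of times. For nearby points $u,v,w$,
\[T(u,w)\sim F((u,w),(v,v),o,\ldots,o)=F((u,v),(v,w),o,\ldots,o).\]
Hence:
\begin{itemize}
\item[$(*)$] if $(u,v)$ and $(v,w)$ are equivalent to $(u',v')$ and $(v',w')$, in either order, then $T(u,w)\sim T(u',w')$.
\end{itemize}

Consider lists $\mathbf a=(a_1,\ldots,a_K)$ of pairs of length at most $2L\delta$, and three moves: (i) interchanging two entries; (ii) replacing two entries $(x,y),(y,z)$ with $(x,z),o$; (iii) replacing a constant pair with $o$. We claim that $T^2F_K(\mathbf a)\sim T^2F_K(\mathbf a')$ when $\mathbf a'$ is obtained from $\mathbf a$ by a move. This is clear for (iii).

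For a set $S$ of positions let $B_S(\mathbf a)$ be the value of $F_K$ when the entries outside $S$ are replaced with $o$. Thus $B_{\{i\}}(\mathbf a)=T_K(a_i)$. Suppose that $S$ and $S'$ are disjoint and $B_{S\cup S'}(\mathbf a)=(u,w)$. Then there is a point $v$ with $(u,v)\sim B_S(\mathbf a)$ and $(v,w)\sim B_{S'}(\mathbf a)$: evaluate $F_K$ on the second coordinates in the positions $S$, the first coordinates in the positions $S'$, and $o$ elsewhere.

Let $S=\{i,i'\}$ be the two positions involved in a move (i) or (ii). Splitting $S$ into its two elements, $(*)$ gives $TB_S(\mathbf a)\sim TB_S(\mathbf a')$; in case (ii) one compares with the triple $T_K(x,y,z)$. For the complement $S'$ of $S$ we have $B_{S'}(\mathbf a)=B_{S'}(\mathbf a')$. Applying $(*)$ to the images under $T$ of the two triples associated with $S$ and $S'$ proves the claim. So for small $\delta$ the moves do not change the component of $T^2F_K(\mathbf a)$ in $U_1^{\epsilon_1}$.

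Finally, let $\mathbf a$ and $\mathbf a'$ be lists of $L$ pairs of length at most $\delta$ with $\sum\partial a_i=\sum\partial a'_i$. Pad them with copies of $o$, and let $\overline{\mathbf a}{}'$ consist of the pairs of $\mathbf a'$ reversed. The moves and their inverses lead from $\mathbf a$ to $(\mathbf a,\overline{\mathbf a}{}',\mathbf a')$. The pairs of $(\mathbf a,\overline{\mathbf a}{}')$ have total boundary zero, so they can be arranged in closed cycles. Each cycle can be erased by moves (ii) and (iii), through pairs of length at most $2L\delta$. What remains is $\mathbf a'$.
\end{proof}

Fix such a $\delta$. For $\xi\in D_M$ and $0\leq i\leq I$ define
\[\|\xi\|_i=\sup\{\,d(\Phi(\chi\pm\xi),\Phi(\chi)):\chi\in D_{iM}\},\]
where both signs are allowed. This is nondecreasing in $i$ and satisfies $\|-\xi\|_i=\|\xi\|_i$. We shall use three further properties.
\begin{itemize}
\item[(N1)] If $\xi_1,\ldots,\xi_s$ and all their partial sums lie in $D_M$, and $i\geq1$, then
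$\|\xi_1+\cdots+\xi_s\|_{i-1}\leq\max_t\|\xi_t\|_i$, however large $s$ is.
\item[(N2)] $\|\partial a_1+\cdots+\partial a_M\|_i$ is continuous in $(a_1,\ldots,a_M)\in(U_1^\delta)^M$. In particular $\|\partial a\|_I\to0$ uniformly as the length of $a$ tends to zero.
\item[(N3)] If $a$ and $a'$ lie in one component of $U_1^\delta$, then $\|\partial a-\partial a'\|_I=0$.
\end{itemize}
Property (N1) is the ultrametric inequality, with the partial sums absorbed into $\chi$. The other two hold because the formula in Lemma \ref{lem:Phi} is continuous on the compact set $(U_1^\delta)^L$ and $\Pi$ is totally disconnected.

\subsection{Performing jumps inside a small ball}
There are $\lambda>0$ and a colouring of $\R^n$ with $n+1$ colours such that every monochromatic sequence with steps at most $\lambda$ has diameter at most $\delta$. Indeed, take a grid of cubes of small side $h$, translate it by $j(h,\ldots,h)/(n+1)$ for $0\leq j\leq n$, and shrink all the cubes slightly. Each coordinate of a point is close to a wall of at most one grid. So the point lies in a shrunken cube of some grid, and we give it the colour of that grid.

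Choose $\eta_0>0$ such that moving each argument of $F_\ell:X^\ell\to X$ by at most $\eta_0$ moves its value by at most $\min(\lambda,\delta)$. For a pair $a$ of length at most $\eta_0$ put $\widetilde a=\partial(\tau a)\in D_1$. A \emph{list of mesh $\eta$} is a finite sequence $a_1,\ldots,a_s$ of pairs of length at most $\eta$, where always $\eta\leq\eta_0$.

Let $E\subseteq D_{3^n}$ be finite and $\theta\geq0$. An \emph{$(E,i,\theta)$--lift} of a list is a sequence $(y_t,e_t)\in X\times E$, $0\leq t\leq s$, such that the $y_t$ are within distance $\delta$ of each other and the elements $\sigma_t=[y_t]+e_t$ satisfy
\[\|\sigma_t-\sigma_{t-1}-\widetilde a_t\|_i\leq\theta\qquad(1\leq t\leq s).\]
We call $\sigma_t-\sigma_{t-1}-\widetilde a_t$ the $t$th \emph{defect}. By (N2) and compactness, a list that has $(E,i,\theta)$--lifts for all $\theta>0$ has an $(E,i,0)$--lift.

We need two combinatorial facts. The first is the \emph{Hex theorem} \cite{gale}. If $\{0,\ldots,R\}^{n+1}$ is coloured with the colours $1,\ldots,n+1$, then for some $i$ there is a sequence of points of colour $i$ whose $i$th coordinate runs from $0$ to $R$, and in which consecutive points differ by at most one in each coordinate.

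The second is the discrete \emph{mountain climbing lemma} (compare \cite{whittaker}). Suppose that two finite sequences of integers have steps $0,\pm1$, and that both start at their common minimum and end at their common maximum. Then two climbers, each of whom may step forwards or backwards or wait, can go from start to end while always being at equal heights.\footnote{Delete the steps $0$, which one climber crosses while the other waits. Unless the sequences are constant, the graph of pairs of positions at equal height then has exactly two vertices of odd degree, the initial and the final one.}

\begin{lemma}\label{lem:hex}
There are a finite set $E\subseteq D_{3^n}$ and $\eta>0$ such that every list of mesh $\eta$ has an $(E,3,0)$--lift.
\end{lemma}

\begin{proof}
Suppose not. For $j=1,\ldots,n+1$ we construct a list $A^j=(a^j_t)_{1\leq t\leq s_j}$ of mesh $\eta_0$, a number $\theta_j>0$ and elements $\xi^j_0,\ldots,\xi^j_{s_j}\in D_{2\cdot3^{j-1}}$. Let $E_j$ be the finite set of all sums $-\xi^1_{t_1}-\cdots-\xi^{j-1}_{t_{j-1}}$. Thus $E_1=\{0\}$ and $E_j\subseteq D_{3^{j-1}-1}$. We require:
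\begin{itemize}
\item[(a)] $A^j$ has no $(E_j,I-2j,\theta_j)$--lift;
\item[(b)] $\|\xi^j_t-\xi^j_{t-1}-\widetilde a^j_t\|_{I-2j}=0$ for all $t$;
\item[(c)] $\|\widetilde a^j_t\|_I\leq\theta_i$ for all $t$ and all $i<j$.
\end{itemize}
Since $I-2j\geq3$, there are lists of arbitrarily small mesh that have no $(E_j,I-2j,0)$--lift. By (N2) one of them satisfies (c). Let $A^j$ be its shortest initial segment without such a lift; then (a) holds for some $\theta_j>0$. Take an $(E_j,I-2j,0)$--lift of the first $s_j-1$ pairs. Put $\xi^j_t=\sigma_t-\sigma_0$ for $t<s_j$, and $\xi^j_{s_j}=\xi^j_{s_j-1}+\widetilde a^j_{s_j}$. This gives (b).

As $X$ is connected, we can join the end of each pair of $A^j$ to the beginning of the next one by finitely many \emph{auxiliary} pairs $a$, of length at most $\eta_0$ and with $\|\widetilde a\|_I\leq\min_i\theta_i$. We obtain a sequence of points $\omega_j(0),\ldots,\omega_j(R)$ whose steps are the pairs of $A^j$, in order, together with auxiliary pairs. Repeating final points, we may use the same $R$ for every $j$. Let $t_j(c)$ be the number of pairs of $A^j$ among the first $c$ steps.

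Give $\mathbf c\in\{0,\ldots,R\}^{n+1}$ the colour of the point
\[G(\mathbf c)=F_\ell(\omega_1(c_1),\ldots,\omega_{n+1}(c_{n+1}),o,\ldots,o).\]
Let $i$ and $\mathbf c^0,\mathbf c^1,\ldots$ be given by the Hex theorem, and put
\[y_u=G(\mathbf c^u),\qquad e_u=-\sum_{j<i}\xi^j_{t_j(c^u_j)}\in E_i,\qquad\sigma_u=[y_u]+e_u.\]
The $y_u$ form a monochromatic sequence with steps at most $\lambda$, so they are within distance $\delta$ of each other. Call $H(u)=t_i(c^u_i)$ the \emph{height} at time $u$. It runs from $0$ to $s_i$ by steps $0,\pm1$. Write $S_u=\widetilde a^i_1+\cdots+\widetilde a^i_{H(u)}$ and $\kappa_u=\sigma_u-\sigma_{u-1}-(S_u-S_{u-1})$.

\smallskip
{\it Assertion.} $\|\kappa_u\|_{I-2i+1}\leq\theta_i$ for every $u\geq1$.
\smallskip

To see this, let $b_j=(\omega_j(c_j^{u-1}),\omega_j(c_j^u))$. Changing the coordinates one at a time, we write $[y_u]-[y_{u-1}]=\sum_j\partial b'_j$, where $b_j'$ is the value of $F_\ell$ on $b_j$ and $\ell-1$ constant pairs. Moving those constant pairs to $o$ gives $\|\partial b'_j-\widetilde b_j\|_I=0$, by (N3). Now $\kappa_u$ is the sum of the following terms:
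\begin{align*}
&\partial b'_j-\widetilde b_j &&\text{for all } j,\\
&\widetilde b_j-\bigl(\xi^j_{t_j(c^u_j)}-\xi^j_{t_j(c^{u-1}_j)}\bigr) &&\text{for } j<i,\\
&\widetilde b_i-(S_u-S_{u-1}),\\
&\widetilde b_j &&\text{for } j>i.
\end{align*}
A term in the last three lines is zero, or is $\pm\widetilde a$ for an auxiliary pair $a$, or is controlled by (b) if $j<i$ and by (c) if $j>i$. So every term has $\|\cdot\|_{I-2i+2}\leq\theta_i$. Together the terms involve at most $3n+4+2\cdot3^n\leq M$ pairs, and (N1) proves the assertion.

Let $u_t$ be the first time at which the height is $t$, and fix $t\geq1$. On the interval $[u_{t-1},u_t-1]$ the height is at most $t-1$, with equality at both ends. Let two climbers start at a time where the height is least on this interval and travel to its two ends, always at equal heights. If their positions are $u\leq u'$ then $S_u=S_{u'}$. So each move changes $\sigma_{u'}-\sigma_u$ by at most two terms $\pm\kappa$. Adding the final term $\kappa_{u_t}$, we have expressed
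\[\sigma_{u_t}-\sigma_{u_{t-1}}-\widetilde a^i_t\]
as a sum of terms $\pm\kappa$. Every partial sum is some $\sigma_{u'}-\sigma_u$ plus at most one such term, so it lies in $D_M$. By (N1) and the assertion, the $(y_{u_t},e_{u_t})$ form an $(E_i,I-2i,\theta_i)$--lift of $A^i$. This contradicts (a).
\end{proof}

\begin{lemma}\label{lem:follow}
There is $\eta>0$ such that every list of mesh $\eta$ has a $(\{0\},2,0)$--lift.
\end{lemma}

\begin{proof}
Take a set $E$ that satisfies Lemma \ref{lem:hex} for some $\eta$ and is minimal under inclusion, and fix $e_*\in E$. Let $\theta>0$. By minimality and (N2) there is a list $B$ of mesh $\eta$ that has no $(E\setminus\{e_*\},3,0)$--lift and whose pairs $a$ all satisfy $\|\widetilde a\|_I\leq\theta$.

Given a list $a_1,\ldots,a_s$ of mesh $\eta$, take an $(E,3,0)$--lift of
\[B,\ a_1,\ B,\ a_2,\ \ldots,\ B,\ a_s,\ B.\]
In each of the $s+1$ copies of $B$ there is a time at which the $E$--coordinate of the lift is $e_*$. Let $y_0,\ldots,y_s$ be the points of the lift at these times. Then $[y_t]-[y_{t-1}]-\widetilde a_t$ is a sum of defects and of terms $\widetilde a$ with $a$ in $B$. Taken in order of time, each partial sum is a difference of two of the elements $\sigma$ plus an element of $D_2$, so it lies in $D_M$. By (N1) the $y_t$ give a $(\{0\},2,\theta)$--lift of $a_1,\ldots,a_s$. Since $\theta$ was arbitrary, the lemma follows.
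\end{proof}

\begin{lemma}\label{lem:edges}
Let $\eta$ be as in Lemma \ref{lem:follow} and let $P$ be a simply connected finite simplicial complex. Suppose that a point $z_v\in X$ is given for each vertex $v$, with $|z_v-z_w|\leq\eta$ for each edge $vw$. Then there are points $y_v\in X$, within distance $\delta$ of each other, such that the points
\[z'_v=T^2F_K(\tau z_v,y_v,o,\ldots,o)\]
satisfy $(z'_v,z'_w)\in W_1^{\epsilon_1}$ for each edge $vw$.
\end{lemma}

\begin{proof}
To an edge path $v_0,\ldots,v_s$ associate the list of \emph{reversed} pairs $(z_{v_t},z_{v_{t-1}})$. If $y_0,\ldots,y_s$ is a $(\{0\},2,0)$--lift of this list, call $[y_s]-[y_0]$ a \emph{drift} of the path. Every path has a drift by Lemma \ref{lem:follow}. The sum of the first $t$ defects is
\[[y_t]-[y_0]+[\tau z_{v_t}]-[\tau z_{v_0}].\]

Suppose that two paths with the same ends are equal, or differ by the insertion of one vertex within a simplex. The difference of any two drifts of these paths is the sum of the defects of one lift minus those of the other. Interleave these terms so that the current vertices of the two paths always lie in a common simplex. The partial sums then lie in $D_3$, and by (N1) the difference of the drifts has $\|\cdot\|_1=0$.

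Now take a path through all the vertices of $P$ and a lift of it. Let $y_v$ be the point of the lift at the first visit to $v$. For an edge $vw$, with $v$ visited first, $[y_w]-[y_v]$ is a drift of a path from $v$ to $w$. Since $P$ is simply connected, finitely many insertions and deletions turn this path into the single edge $vw$. Choose a drift for each path that appears. The last one differs from $\partial(\tau z_w,\tau z_v)$ by a defect. All the drifts lie in $D_1$, so another application of (N1) gives
\[\|\partial(\tau z_v,\tau z_w)+\partial(y_v,y_w)\|_0=0.\]
In particular $\Phi$ takes the same value on this element as on $0$. By Lemma \ref{lem:Phi} this says that $(z'_v,z'_w)\in W_1^{\epsilon_1}$. The set $W_1^{\epsilon_1}$ is invariant under reversal of pairs, so the order of $v$ and $w$ does not matter.
\end{proof}

\subsection{The proof of Proposition \ref{prop:straight}}
We first pass from edges to simplices. We claim that for every $j\geq1$ and $\epsilon>0$ there is $\epsilon_1>0$ such that
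\[(x_{i-1},x_i)\in W_1^{\epsilon_1}\text{ for }1\leq i\leq j\quad\Longrightarrow\quad T^{j-1}(x_0,\ldots,x_j)\in W_j^\epsilon.\]
This is trivial for $j=1$. For $j\geq2$ let $x'=T^{j-2}(x_0,\ldots,x_j)$. By induction $g(x')$ and $g'(x')$ lie in $W_j^{\epsilon'}$, where $\epsilon'$ tends to zero with $\epsilon_1$. By \eqref{eq:exchange}, $F(x',g''(x'),o,\ldots,o)$ lies in $W_j^\epsilon$ when $\epsilon_1$ is small. Moving the constant tuple $g''(x')$ to $o$ connects this tuple to $Tx'$ inside $U_j^\epsilon$, which proves the claim. Decreasing $\epsilon_1$, we may use the exponent $q-1$ in place of $j-1$ for all $j\leq q$.

Given $\epsilon$ and $N$, fix this $\epsilon_1$ and take $\delta$ and $\eta$ from Lemmas \ref{lem:Phi} and \ref{lem:follow}. Both may be chosen as small as we wish. Define
\[\Psi(x,y)=T^{q+1}F_K(\tau x,y,o,\ldots,o).\]
Then $\Psi(x,o)=T^e(x)$ for an integer $e$ that depends only on $n$, $k$ and $q$. Choose $N'$ within distance $\eta/3$ of $X$ and such that $\Psi(N'\times N')\subseteq N$.

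Given $z:P\to N'$, triangulate $P$ so that the image of each simplex has diameter at most $\eta/3$, and order the vertices. For each vertex $v$ choose $z_v\in X$ within distance $\eta/3$ of $z(v)$, and take the $y_v$ from Lemma \ref{lem:edges}. By the claim, for each simplex $v_0<\cdots<v_j$ the points $\Psi(z_{v_i},y_{v_i})$ form an element of $W_j^\epsilon$. These elements are compatible with the face maps, so they define a map $\zeta:P\to Z^\epsilon$.

Let $y_*$ be one of the $y_v$. The map $b\circ\zeta$ is the linear extension of $v\mapsto\Psi(z_v,y_v)$. By uniform continuity of $\Psi$ on bounded sets, if $\delta$ and $\eta$ were chosen small enough then the straight line homotopy from $b\circ\zeta$ to $\Psi(z(\cdot),y_*)$ stays in $N$. Moving $y_*$ to $o$ along a path in $N'$ completes a homotopy in $N$ from $b\circ\zeta$ to $T^e\circ z$. \qed

\section{Concluding remarks}

We have found all the shapes of bounded connected sets defined by equality constraints over which the social choice problem can be solved: a point and the products of at most $n-2$ universal solenoids. No constraint qualification, finiteness of critical values or local connectedness is required. For polyhedra it is enough to know that anonymity and unanimity hold up to homotopy, as exploited in \cite{csg}. Our argument uses the exact identities, on tuples of nearby alternatives.

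Two questions are not answered here. For a single number $k$ of agents we have determined the rational cohomology, and Lemma \ref{lem:classical}(a) excludes torsion at the primes dividing $k$; we do not know whether torsion at other primes can occur. Also, Corollary \ref{cor:path} contracts $X$ inside its neighbourhoods. We do not know whether a locally connected continuum in $\R^n$ with an SCF for every $k$ must be contractible in itself.

\end{document}
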